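\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\eb}{\mathbf e}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A reverse von Neumann inequality for tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For two matrices, the upper bound in von Neumann's inequality is always reached
after rotating one of them. We determine, up to absolute constants, by how much
this can fail for real $n\times\cdots\times n$ tensors of order $D$, when the
best of the $D$ mode-wise bounds is compared with the best mode-wise rotation.
The worst ratio is of order $n^{2/3}$ for $D=3$ and of order $n^{(D-1)/2}$ for
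$D\ge4$.
\end{abstract}

\maketitle

\section{Introduction}
The purpose of this note is to reverse the tensor version of von Neumann's
inequality. For matrices $X$ and $Y$ with singular spectra $\sigma(X)$ and
$\sigma(Y)$, von Neumann \cite{vN} proved the identity
\[
\max_{U,V\text{ orthogonal}}\langle UXV^t,Y\rangle=\langle\sigma(X),\sigma(Y)\rangle .
\]
Both halves of it are needed in his description of the unitarily invariant norms.

For tensors $X,Y\in\R^{n\times\cdots\times n}$ of order $D$, the two sides become
\[
\Omega(X,Y)=\max_{U_1,\ldots,U_D\in O(n)}
\langle X\times_1U_1\cdots\times_DU_D,\,Y\rangle
\]
and $\beta_d(X,Y)=\langle\sigma^{(d)}(X),\sigma^{(d)}(Y)\rangle$, where
$\sigma^{(d)}$ is the mode-$d$ spectrum of \cite{DDV}. Chr\'etien and Wei
\cite{CW} showed that $\langle X,Y\rangle\le\beta_d(X,Y)$, hence
$\Omega\le\min_d\beta_d$, and that equality in all modes forces a common
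block-wise diagonal structure. We ask what remains of the other half: if all the
bounds $\beta_d$ are large, how well can $X$ be aligned with $Y$?

The closest results that we know concern a tensor $Y$ of rank one. The question
then compares the spectral norm of $X$ with those of its matricizations, and
$\beta_d\le n^{(D-2)/2}\,\Omega$ by \cite[Theorem 4.8]{WDFS}. See \cite{Hu} for
the nuclear norm and \cite{LNSU} for the comparison with the Frobenius norm. For
general $Y$, computing $\Omega$ amounts to computing the distance between two
orbits. This distance is estimated from the higher order SVD in \cite{CEMQ}, when
one tensor is random and the orbits are very close.

Theorem \ref{main} below answers the question for arbitrary pairs. The exponent
$(D-2)/2$ suggested by the rank-one case is too small for every $D\ge3$. For
$D\ge4$, the worst loss is of order $n^{(D-1)/2}$, the same as for the
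Cauchy--Schwarz inequality. Order three is exceptional: each single mode can lose
a factor $n$, but the best of the three loses at most $Cn^{2/3}$, and this is
sharp. As an application, we find how well an orthogonally invariant tensor norm
can be approximated by a unitarily invariant norm of one matricization. We also
show that the exponent drops from $2/3$ to $1/2$ for pairs of order three with
identical spectra.

\section{Facts about tensors}
All tensors are real and of format $n\times\cdots\times n$. The letter $C$ stands
for an absolute constant which may change from line to line. When $D=3$, the
letters $d,e,f$ denote the three modes in some order.

\subsection{Notation and elementary properties}
We write $X_{(d)}$ for the mode-$d$ matricization of $X$, $\sigma^{(d)}(X)$ for
its singular values in nonincreasing order, and $X\times_dR$ for the tensor with
matricization $RX_{(d)}$. The Frobenius, operator and nuclear norms are
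$\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$, and we put
$\|X\|_{(d)}=\|X_{(d)}\|$.

The function $\Omega$ is symmetric and is a seminorm in each variable. Since the
convex hull of $O(n)$ is the set of contractions, the maximum defining $\Omega$
may be taken over contractions. Therefore
\begin{equation}\label{mono}
\Omega(X\times_dR,Y)\le\|R\|\,\Omega(X,Y),
\end{equation}
and padding $X$ and $Y$ with zeros changes neither $\Omega$ nor the $\beta_d$.

If $D=3$ and $v$ is a unit vector, the matrix $X\times_dv^t$ has rank at most
$\rank X_{(f)}$ and operator norm at most $\|X\|_{(e)}$. Hence
\begin{equation}\label{slice}
\|X\|_{(d)}^2\le \rank (X_{(f)})\,\|X\|_{(e)}^2 .
\end{equation}

\subsection{Random contractions}
We need the noncommutative Khintchine inequality of Lust-Piquard and Pisier
\cite{LP}, in an iterated form of the kind introduced by Haagerup and Pisier
\cite{HP}. We include a proof, which uses the truncation method of Haagerup and
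Musat \cite{HM}.

\begin{lemm}\label{khin}
Let $(m_{pq})$ and $(w_{pq})$ be finite families of $n\times n$ matrices. Let
$[w]$ be the largest operator norm of the four block matrices obtained by using
each of $p,q$ either as a row index or as a column index. If $g_p,h_q$ are
independent standard Gaussian variables and $M=\sum g_ph_qm_{pq}$, then
\[
\sum_{p,q}\langle m_{pq},w_{pq}\rangle\le 28\,[w]\ \E\|M\|_* .
\]
\end{lemm}

\begin{proof}
Let $\kappa$ be the maximum of the left-hand side for $[w]\le1$, and let $w$
attain it. Write $W=\sum g_ph_qw_{pq}=W'+W''$, where $W''$ is the part of the SVD
of $W$ with singular values larger than $14$. With $w''_{pq}=\E\, g_ph_qW''$, we have
\[
\kappa=\E\langle M,W\rangle\le14\,\E\|M\|_*+\kappa\,[w''].
\]
It suffices to prove that $[w'']\le1/2$.

Testing a block matrix of $w''$ on two unit vectors gives
$\E\langle\xi,W''\zeta\rangle$, where $\E|\xi|^2=\E|\zeta|^2=1$. Up to
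transposing all the matrices, either $\xi=\sum g_ph_q\xi_{pq}$ and $\zeta$ is
deterministic, or $\xi=\sum g_p\xi_p$ and $\zeta=\sum h_q\zeta_q$. Since
$|W''\zeta|\le|W^tW\zeta|/14$,
\[
\E\langle\xi,W''\zeta\rangle\le\tfrac1{14}\big(\E\,\zeta^tW^tWW^tW\zeta\big)^{1/2}.
\]
Wick's formula expands the last expectation into at most $3\cdot15$ terms, one
for each pairing of the $g$'s and of the $h$'s. Read such a term from right to
left, and store each index $p$ or $q$ in an auxiliary tensor factor between its
two occurrences. Each copy of $W$ or $W^t$ then acts as one of the four block
matrices of $w$ or its transpose, tensored with an identity. The copies of
$\zeta$ act as a unit vector and its transpose. Thus each term is at most $1$,
and $[w'']\le\sqrt{45}/14<1/2$.
\end{proof}

For tensors $S,T$ of order three, put
\[
Q_d(S,T)=\max\big\{\|S\|_{(d)}\|T\|_F,\ \|S\|_F\|T\|_{(d)},\
\|S\|_{(e)}\|T\|_{(f)},\ \|S\|_{(f)}\|T\|_{(e)}\big\}.
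\]

\begin{lemm}\label{key}
Let $X,Y,S,T$ have order three and let $R_e,R_f$ be $n\times n$ matrices. Put
$\gamma_e=\|R_e\|_F+\|R_e\|(\rank T_{(e)})^{1/2}$ and define $\gamma_f$ likewise. Then
\[
\langle X\times_eR_e\times_fR_f,S\rangle\,\langle Y,T\rangle
\le28\,\gamma_e\gamma_f\,Q_d(S,T)\,\Omega(X,Y).
\]
In particular, if $S$ and $T$ both have rank at most $r_e$ in mode $e$ and at
most $r_f$ in mode $f$, then
\begin{equation}\label{box}
\langle X,S\rangle\langle Y,T\rangle\le112\sqrt{r_er_f}\;Q_d(S,T)\,\Omega(X,Y).
\end{equation}
\end{lemm}

\begin{proof}
Take $d=1$. Let $P_2,P_3$ be the orthogonal projections onto the ranges of
$T_{(2)},T_{(3)}$. Put $X'=X\times_2R_2\times_3R_3$ and
$Y'=Y\times_2P_2\times_3P_3$, so that $\langle Y',T\rangle=\langle Y,T\rangle$.
We apply Lemma \ref{khin} with $p=(j,j')$, $q=(k,k')$ and
\[
m_{pq}=X'_{\cdot jk}\,(Y'_{\cdot j'k'})^t,\qquad
w_{pq}=S_{\cdot jk}\,(T_{\cdot j'k'})^t .
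\]
Then $\sum\langle m_{pq},w_{pq}\rangle=\langle X',S\rangle\langle Y,T\rangle$.
The four block matrices are Kronecker products, which gives $[w]=Q_1(S,T)$.
Moreover
\[
M=X_{(1)}\big(R_2^tGP_2\otimes R_3^tHP_3\big)Y_{(1)}^t
\]
with independent standard Gaussian matrices $G,H$, so that
$\|M\|_*\le\|R_2^tGP_2\|\,\|R_3^tHP_3\|\,\Omega(X,Y)$. We conclude by the
Chevet--Gordon inequality \cite{Go}, which states that
$\E\|AGB\|\le\|A\|_F\|B\|+\|A\|\,\|B\|_F$ for fixed matrices $A,B$.

To obtain \eqref{box}, let $R_e$ be $r_e^{-1/2}$ times the projection onto the
range of $S_{(e)}$, and similarly for $R_f$. Then $\gamma_e,\gamma_f\le2$.
\end{proof}

\subsection{Higher order SVD and types}
In this subsection $D=3$ and $n=2^L$ with $L\ge1$. Let
$\mathcal G=\{0,1/L,\ldots,1\}$.

\subsubsection{Levels and types}
Let $\|A\|_F=1$, and write $A$ in the bases of its higher order SVD, that is, in
bases of left singular vectors of the three matricizations. The \emph{level} of
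an index $i$ in mode $d$ is the largest $t_i\in\mathcal G$ such that
$\sigma_i^{(d)}(A)^2\le n^{-t_i}$. As
$n^{-t_i}\le2\sigma_i^{(d)}(A)^2+1/n$, we have in each mode
\begin{equation}\label{three}
\sum_in^{-t_i}\le3 .
\end{equation}
In particular, at most $3n^t$ indices have level at most $t$.

The \emph{type} of an entry is the triple $a=(a_1,a_2,a_3)$ of the levels of its
indices. For $E\subset\R^3$, let $A[E]$ be the tensor which retains only the
entries whose type lies in $E$. Then
\[
\Pb_A(E)=\|A[E]\|_F^2=\langle A,A[E]\rangle
\]
is a probability measure. If $E=E_1\times E_2\times E_3$, then $A[E]_{(d)}$ is a
submatrix of $A_{(d)}$ padded with zeros, and so
\begin{equation}\label{prod}
\|A[E]\|_{(d)}^2\le n^{-\inf E_d},\qquad \rank A[E]_{(d)}\le3n^{\sup E_d}.
\end{equation}

Call a type \emph{regular} if $a_d\le a_e+a_f+5/L$ for every $d$. We claim that
\begin{equation}\label{reg}
\Pb_A(\text{regular types})\ge1/2 .
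\end{equation}
Indeed, consider a mode-$d$ fiber whose fixed indices have levels $a_e,a_f$. Its
entries with $a_d\ge a_e+a_f+6/L$ have total square at most $2^{-6}n^{-a_e-a_f}$
by \eqref{prod}. Summing over the fibers with \eqref{three}, and then over $d$,
gives at most $27/64$.

\subsubsection{A bound in terms of types}
For $a,b,c\in\R^3$, define
\begin{align*}
\rho_d(a,b)&=\min\{a_d,\ b_d,\ a_e+b_f,\ a_f+b_e\},\\
\ell_d(a,b,c)&=\max(a_e,c_e)+\max(a_f,c_f)-\rho_d(a,b).
\end{align*}
The next lemma treats a whole line of types at once, which will save us
logarithmic factors.

\begin{lemm}\label{line}
Let $\|A\|_F=1$, and assume that $a_1=s$ for all nonzero entries of $A$. Let $E$
be a set of types on which $a_1=s$ and $a_2-a_3$ is constant. Let $T$ satisfy
\[
\|T\|_F\le1,\qquad\|T\|_{(d)}^2\le19\,n^{-b_d},\qquad
\rank T_{(d)}\le19\,n^{c_d}\qquad(d=1,2,3).
\]
If $\min_d\ell_d(a,b,c)\le\lambda$ for all $a\in E$, then for every tensor $Y$,
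\[
\Pb_A(E)\,\langle Y,T\rangle\le Cn^{\lambda/2}\,\Omega(A,Y).
\]
\end{lemm}

\begin{proof}
We may assume $\langle Y,T\rangle\ge0$ and, splitting $E$ into three parts, that
the same $d$ works for all $a\in E$. Write $\rho(a)=\rho_d(a,b)$ and
$S=\sum_{a\in E}n^{\rho(a)/2}A[\{a\}]$. Then
\[
\|S\|_F^2\le\max_{a\in E}n^{\rho(a)},\qquad
\|S\|_{(j)}^2\le\max_{a\in E}n^{\rho(a)-a_j}\quad(j=1,2,3).
\]
For $j=1$, this holds because $S_{(1)}$ is obtained by rescaling the columns of
$A_{(1)}$. For $j=2,3$, distinct types in $E$ differ in both $a_2$ and $a_3$, so
the matrices $A[\{a\}]_{(j)}$ occupy disjoint rows and disjoint columns, and
\eqref{prod} applies. The definition of $\rho_d$ now gives
$Q_d(S,T)\le\sqrt{19}$.

Let $R_e$ be diagonal with entries $n^{-\max(t_i,c_e)/2}$, where the $t_i$ are
the levels in mode $e$, and define $R_f$ likewise. By \eqref{three},
$\gamma_e,\gamma_f\le\sqrt3+\sqrt{19}$. Since
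\[
\langle A\times_eR_e\times_fR_f,S\rangle
=\sum_{a\in E}\Pb_A(\{a\})\,n^{-\ell_d(a,b,c)/2}\ge\Pb_A(E)\,n^{-\lambda/2},
\]
the result follows from Lemma \ref{key}.
\end{proof}

\section{Main result}
\subsection{The main theorem}
Let $\Lambda_D(n)$ be the smallest number such that
\[
\min_{1\le d\le D}\langle\sigma^{(d)}(X),\sigma^{(d)}(Y)\rangle
\le\Lambda_D(n)\,\Omega(X,Y)
\]
for all $X,Y\in\R^{n\times\cdots\times n}$ of order $D$. Von Neumann's identity
says that $\Lambda_2(n)=1$.

\begin{theo}\label{main}
There is an absolute constant $C$ such that, for every $n\ge1$,
\[
\tfrac15\,n^{2/3}\le\Lambda_3(n)\le C\,n^{2/3}.
\]
For every $D\ge4$ and $n\ge1$,
\[
\tfrac14\,n^{(D-1)/2}\le\Lambda_D(n)\le n^{(D-1)/2}.
\]
\end{theo}

Call a norm $N$ on $\R^{n\times\cdots\times n}$ \emph{invariant} if it is
unchanged by mode-wise orthogonal transformations. Let $K_D(n)$ be the infimum of
the numbers $K$ such that every invariant norm satisfies
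$N\le\varphi\circ\sigma^{(d)}\le KN$ for some mode $d$ and some symmetric gauge
function $\varphi$, both depending on $N$.

\begin{coro}\label{norms}
The bounds of Theorem \ref{main} also hold for $K_D(n)$, with another absolute
constant $C$.
\end{coro}

For isospectral pairs of order three, we obtain the exact exponent, although a
factor $n^{o(1)}$ remains between our two bounds.

\begin{prop}\label{iso}
Let $n\ge2$. If $X,Y\in\R^{n\times n\times n}$ have unit Frobenius norm and the
same spectrum in each mode, then
\[
\Omega(X,Y)\ge\tfrac1{448}\,8^{-\sqrt{\log_2n}}\;n^{-1/2}.
\]
There is such a pair with $\Omega(X,Y)\le\sqrt{3/(n-1)}$.
\end{prop}

\subsection{Proof of the main theorem}
We begin with the examples and with the upper bound for $D\ge4$. The upper bound
for $D=3$ then takes five steps.

\subsubsection{The lower bounds}
Call a tensor $F$ \emph{$d$-uniform} if its entries are nonnegative and all its
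mode-$d$ singular values equal $n^{-1/2}$. If $X\ge\lambda F$ entrywise with
$\lambda\ge0$, then $\|X_{(d)}\|_*\ge\sqrt n\langle X,F\rangle\ge\lambda\sqrt n$.
By Chebyshev's sum inequality, $\beta_d(X,Y)\ge\|X_{(d)}\|_*\|Y_{(d)}\|_*/n$.
Hence, for $d$-uniform $F,F'$ and $\lambda,\lambda'\ge0$,
\begin{equation}\label{unif}
X\ge\lambda F,\quad Y\ge\lambda'F'\quad\Longrightarrow\quad
\beta_d(X,Y)\ge\lambda\lambda'.
\end{equation}

For a matching $M$ on the set of modes, let $\I_M$ be the tensor product of a
copy of $n^{-1/2}\mathrm{Id}$ for each edge and of the first basis vector $\eb_1$
for each unmatched mode. It is $d$-uniform for each matched mode $d$. If two
disjoint matchings $M,M'$ together form a path through all the modes, then
\begin{equation}\label{path}
\Omega(\I_M,\I_{M'})\le n^{-(D-1)/2}.
\end{equation}
Indeed, the scalar product to be maximized is
$n^{-(D-1)/2}\langle\eb_1,V\eb_1\rangle$, where $V$ is the product of the $U_d$
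or their transposes along the path.

\emph{Order three.} Let $m=\lceil n^{2/3}\rceil$. Put $F_{ijk}=(nm)^{-1/2}$ if
$k\le m$ and $j\equiv i+k \pmod n$, and $F_{ijk}=0$ otherwise. This tensor is
$1$-uniform and $2$-uniform, and $\|F\|_{(3)}=m^{-1/2}$. Take
\[
X=F+n^{1/3}\,\I_{23},\qquad Y=\I_{13}+n^{-1/3}\,\I_{12},
\]
where the subscripts denote matchings with one edge. By \eqref{unif},
$\beta_d(X,Y)\ge1$ for $d=1,2,3$. For a unit vector $v$, the matrix
$F\times_2v^t$ has rank at most $m$ and Frobenius norm $n^{-1/2}$, so
\[
\Omega(F,\I_{13})=n^{-1/2}\max_{|v|=1}\|F\times_2v^t\|_*\le\sqrt m/n .
\]
Also $\Omega(F,\I_{12})\le\beta_3(F,\I_{12})=m^{-1/2}$. Together with
\eqref{path}, this gives
\[
\Omega(X,Y)\le\frac{\sqrt m}n+\frac{n^{-1/3}}{\sqrt m}+\frac{n^{1/3}}n+\frac1n
\le5n^{-2/3}.
\]

\emph{Even order $D\ge4$.} Split a cycle through the modes into two perfect
matchings $M,M'$. Let $M_1,M_2$ be two different matchings, each obtained by
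deleting one edge of $M'$. (For $D=4$, this is a familiar example of orthogonal
partitions in linear logic \cite{DR}.) Take $X=\I_M$ and $Y=\I_{M_1}+\I_{M_2}$.
Then $\beta_d\ge1$ for all $d$ by \eqref{unif}, and $\Omega\le2n^{-(D-1)/2}$ by
\eqref{path}.

\emph{Odd order $D\ge5$.} Index the modes by $\Z/D\Z$, and consider the classical
matchings $M_c$ which join $x$ to $c-x$. The only mode missed by $M_c$ is $c/2$.
If $c-c'$ is invertible, then $M_c\cup M_{c'}$ is connected, since the two
reflections compose to the translation by $c-c'$. It has $D-1$ edges counted with
multiplicity and its degrees are at most two, so it is a path. Take
$X=\I_{M_0}+\I_{M_3}$ and $Y=\I_{M_1}+\I_{M_2}$. As $D\ne3$, each mode is matched
in a summand of $X$ and in a summand of $Y$. Thus $\beta_d\ge1$ for all $d$,
while $\Omega\le4n^{-(D-1)/2}$.

\subsubsection{The upper bound for $D\ge4$}
Let $V=U_2\otimes\cdots\otimes U_D$ with independent Haar distributed factors.
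The entries of $V$ are uncorrelated, with mean zero and variance $n^{1-D}$.
Maximizing over $U_1$ produces a nuclear norm, which dominates the Frobenius
norm. Hence, for any $D\ge2$ and any $d$,
\begin{equation}\label{trivial}
\Omega(X,Y)^2\ge\E\|X_{(1)}VY_{(1)}^t\|_F^2
=n^{1-D}\|X\|_F^2\|Y\|_F^2\ge n^{1-D}\beta_d(X,Y)^2 .
\end{equation}

\subsubsection{The upper bound for $D=3$: first step}
By padding, we may assume that $n=2^L$ with $L\ge1$. Put $\omega=\Omega(X,Y)$.
For a mode $d$ and a \emph{scale} $s\in\mathcal G$, let $k=n^s$ and
$x_{d,s}=\sigma^{(d)}_k(X)$. Given an SVD $X_{(d)}=\sum\sigma_iu_iv_i^t$, let
$A_{d,s}$ be the tensor with matricization $k^{-1/2}\sum_{i\le k}u_iv_i^t$. It
has unit norm, and its nonzero entries have $a_d=s$. Define $y_{d,s}$ and
$B_{d,s}$ from $Y$ in the same way. There are contractions $R,R'$ such that
\begin{equation}\label{restrict}
X\times_dR=n^{s/2}x_{d,s}A_{d,s},\qquad Y\times_dR'=n^{s/2}y_{d,s}B_{d,s}.
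\end{equation}
Grouping the indices $k\le i<2k$ gives
\begin{equation}\label{dyadic}
\beta_d(X,Y)\le\sum_{s\in\mathcal G}n^sx_{d,s}y_{d,s}.
\end{equation}

Put $\theta(s)=\frac13+\frac{1-s}2$, and let $A$ be $A_{d,s}$ or $B_{d,s}$.
Divide the regular types with $a_d=s$ into the three classes
\[
a_e-a_f>\theta(s),\qquad a_f-a_e>\theta(s),\qquad|a_e-a_f|\le\theta(s).
\]
By \eqref{reg}, we can fix one of them, denoted by $E(A)$, with
$\Pb_A(E(A))\ge1/6$. Accordingly, we say that $A$ \emph{leans to $e$},
\emph{leans to $f$}, or is \emph{balanced}.

The scale $s$ is \emph{crossed} in mode $d$ if $s\ge1/2$ and $A_{d,s}$, $B_{d,s}$
lean to different modes. Let $I_{de}$ be the set of crossed scales for which
$A_{d,s}$ leans to $e$, and put
\[
\Gamma_{de}=\sum_{s\in I_{de}}n^sx_{d,s}y_{d,s}.
\]
We will bound the uncrossed scales in each mode separately. The crossed scales
can only be controlled by comparing two modes.

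\subsubsection{The upper bound for $D=3$: second step}
We show that
\begin{equation}\label{uncrossed}
\beta_d(X,Y)\le Cn^{2/3}\omega+\Gamma_{de}+\Gamma_{df}.
\end{equation}
Take $d=1$ and drop this index from $x,y,A,B$. Since $X$ and $Y$ play symmetric
roles, it is enough to bound the part of \eqref{dyadic} coming from the scales
such that $s\le1/2$, or $A_s$ is balanced, or $A_s$ and $B_s$ lean to the same
mode.

For $a,b\in[0,1]^3$ with $a_1=b_1=s$, write
\[
u=a_2-a_3,\quad v=b_2-b_3,\quad z=(s,u,b_2,b_3),\quad\ell=\min_d\ell_d(a,b,b).
\]
Let $\mathcal P$ be the set of these pairs, with $s\in[0,1]$, for which $a$ and
$b$ satisfy the triangle inequalities and one of the following holds:
\[
s\le1/2;\qquad|u|\le\theta(s);\qquad u,v\ge0;\qquad u,v\le0.
\]
It is a union of four nonempty polytopes, independent of $n$. We claim that
$\ell\le4/3$ on $\mathcal P$, and that equality forces $z\in\frac13\Z^4$. Put
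$M_j=\max(a_j,b_j)$ and $m_j=\min(a_j,b_j)$.

Suppose first that $a_2+b_3\ge s$ and $a_3+b_2\ge s$. The triangle inequalities
then give $m_2+m_3\ge s$ and
\[
\ell_1=M_2+M_3-s,\qquad\ell_2=s+M_3-m_2,\qquad\ell_3=s+M_2-m_3.
\]
So $\ell_1+\ell_2+\ell_3\le2(M_2+M_3)\le4$. If $\ell=4/3$, then $M_2=M_3=1$ and
all the $\ell_d$ equal $4/3$, whence $s=2/3$ and $m_2=m_3=1/3$.

Otherwise, say $a_3+b_2<s$, the other case being symmetric. The triangle
inequalities give $b_2<a_2$, $a_3<b_3$ and $|u|,|v|\le s$. Hence $\ell_1=u-v$.
This is at most $1$ if $s\le1/2$ or $uv\ge0$. If $|u|\le\theta(s)$, it is at most
$\theta(s)+s\le4/3$, and equality forces $z=(1,\frac13,0,1)$. The claim is proved.

Let $\delta(z)$ be the $\ell^1$ distance from $z$ to $\frac13\Z^4$. Subdivide
$\mathcal P$ into finitely many polytopes on which $\ell$ and $\delta$ are
affine. Comparing their values at the vertices, we find an absolute constant
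$\eta>0$ such that $\ell\le\frac43-2\eta\,\delta(z)$ on $\mathcal P$.

For the scales under consideration, a pair $(a,b)\in E(A_s)\times E(B_s)$
satisfies the inequalities of one of the four polytopes up to $5/L$. By Hoffman's
bound \cite{Ho}, the distance to the solution set of a fixed feasible system of
linear inequalities is at most a constant times the largest violation. As $\ell$
and $\delta$ are Lipschitz, such a pair satisfies
\[
\ell\le\tfrac43-2\eta\,\delta(z)+C/L .
\]
Apply Lemma \ref{line} to $A_s$ and $B_s$, with
$E_u=\{a\in E(A_s):a_2-a_3=u\}$, $T=B_s[\{b\}]$ and $c=b$. Its hypotheses follow
from \eqref{prod}. Using \eqref{mono}, \eqref{restrict} and $n^{1/L}=2$, we get
\[
n^sx_sy_s\,\Pb_{A_s}(E_u)\,\Pb_{B_s}(\{b\})\le Cn^{2/3}\omega\;2^{-\eta L\delta(z)} .
\]
Now sum over $s$, $u$ and $b\in E(B_s)$. For each $s$, the products of
probabilities on the left add up to at least $1/36$. On the right, $Lz$ runs over
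distinct integer points of $[-L,L]^4$, and $L\delta(z)$ is the distance from $Lz$
to a set of $7^4$ points. The sum of the $2^{-\eta L\delta(z)}$ is therefore
bounded independently of $L$, which proves \eqref{uncrossed}.

\subsubsection{The upper bound for $D=3$: third step}
We show that
\begin{equation}\label{small}
y_{1,s}\,x_{2,t}\le C\omega\qquad(s\in I_{12},\ t\in I_{23}).
\end{equation}
Both $A=A_{2,t}$ and $B=B_{1,s}$ lean to $3$. Since $\theta\ge1/3$, we have
$a_1\le2/3$, $a_3\ge1/3$ on $E(A)$, and $b_2\le2/3$, $b_3\ge1/3$ on $E(B)$. We
can thus choose $H,H'$ among $[0,\frac12]$ and $[\frac12,\frac23]$ so that
\[
S=A\big[H\times\{t\}\times[\tfrac13,1]\big],\qquad
T=B\big[\{s\}\times H'\times[\tfrac13,1]\big]
\]
satisfy $\langle A,S\rangle\ge1/12$ and $\langle B,T\rangle\ge1/12$.

We use \eqref{box} with $d=3$, together with \eqref{prod} and $s,t\ge1/2$. If
$H=H'=[0,\frac12]$, we may take $r_1=3n^s$ and $r_2=3n^t$, and $Q_3(S,T)\le1$.
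Otherwise, we may take $r_1=3n^{s+1/6}$ and $r_2=3n^{t+1/6}$. In that case
$Q_3(S,T)\le n^{-1/6}$, because
\[
\|S\|_{(3)},\|T\|_{(3)}\le n^{-1/6},\quad
\|S\|_{(1)}\|T\|_{(2)}\le n^{-1/4},\quad\|S\|_{(2)}\|T\|_{(1)}\le n^{-1/2}.
\]
In both cases $1\le Cn^{(s+t)/2}\,\Omega(A,B)$, and \eqref{small} follows from
\eqref{mono} and \eqref{restrict}.

\subsubsection{The upper bound for $D=3$: fourth step}
Put $\Sigma=\sum_{s\in I_{12}}n^sx_{1,s}$ and
$\Sigma'=\sum_{t\in I_{23}}n^ty_{2,t}$. We show that
\begin{equation}\label{large}
\Sigma\,\Sigma'\le Cn^{4/3}\omega .
\end{equation}
Assume $\Sigma\Sigma'>0$. In this step, write $A_s=A_{1,s}$, which leans to $2$,
and $B_t=B_{2,t}$, which leans to $1$. Let $\pi_s$ be a median of $a_3+(1-s)/4$
for $\Pb_{A_s}$ conditioned on $E(A_s)$, and let $\pi$ be a median of the $\pi_s$
for the weights $n^sx_{1,s}$. Define $\pi'_t$ and $\pi'$ likewise, from
$b_3+(1-t)/4$ on $E(B_t)$ and the weights $n^ty_{2,t}$. Exchanging $X$ with $Y$
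and mode $1$ with mode $2$ exchanges the two families, so we may assume
$\pi\ge\pi'$. Then
\[
I=\{s\in I_{12}:\pi_s\ge\pi\},\qquad J=\{t\in I_{23}:\pi'_t\le\pi\}
\]
carry at least half of $\Sigma$ and of $\Sigma'$, respectively.

We first build one test tensor for all the scales in $J$. For each $t\in J$,
take the mode-$3$ singular vectors of $B_t$ of level at most $\pi-(1-t)/4$, and
let $\Pi$ be the orthogonal projection onto the span of all these vectors. By
\eqref{three},
\[
\rank\Pi\le3n^\pi\sum_{j\ge0}2^{-j/4}\le19\,n^\pi .
\]
Put $Z=Y\times_3\Pi$. For $t\in J$ and $k=n^t$, the matrix
$\sqrt k\,(B_t\times_3\Pi)_{(2)}$ is a contraction of rank at most $k$, with
squared Frobenius norm at least $k/12$. So at least $k/24$ of its singular values
exceed $1/5$, and \eqref{restrict} gives
$\sigma^{(2)}_{\lceil k/24\rceil}(Z)\ge y_{2,t}/5$. Integrating
$r\mapsto\sigma^{(2)}_{\lceil r\rceil}(Z)$ over the disjoint intervals
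$(k/48,k/24]$, we obtain $\|Z_{(2)}\|_*\ge\Sigma'/480$.

Let $T_{(2)}$ be $n^{-1/2}$ times the partial isometry in the polar decomposition
of $Z_{(2)}$. Then $T\times_3\Pi=T$, $\|T\|_F\le1$, $\|T\|_{(2)}^2\le1/n$ and
\[
\langle Y,T\rangle=\langle Z,T\rangle\ge\Sigma'/(480\sqrt n).
\]
By \eqref{slice}, $\|T\|_{(1)}^2\le19n^{\pi-1}$. Thus $T$ satisfies the
hypotheses of Lemma \ref{line} with $b=(1-\pi,1,0)$ and $c=(1,1,\pi)$.

Now let $s\in I$ and $\varepsilon=1-s$. For $u\in\frac1L\Z$ with $u>\theta(s)$, put
\[
E_{s,u}=\{a\in E(A_s):\ a_2-a_3=u,\ a_3+\varepsilon/4\ge\pi\},
\]
so that $\sum_u\Pb_{A_s}(E_{s,u})\ge1/12$. On $E_{s,u}$, we have
$\max(a_3,\pi)\le a_3+\varepsilon/4$ and
\[
\rho_2(a,b)=\min\{a_2,\ 1,\ s,\ a_3+1-\pi\}\ge a_2-\varepsilon .
\]
Therefore $\ell_2(a,b,c)\le\lambda:=1-u+5\varepsilon/4$. Lemma \ref{line},
\eqref{mono} and \eqref{restrict} yield
\[
n^sx_{1,s}\,\Pb_{A_s}(E_{s,u})\,\Sigma'\le C\omega\,n^{(s+1+\lambda)/2}
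=C\omega\,n^{4/3}\,n^{-\varepsilon/8}\,n^{-(u-\theta(s))/2}.
\]
Both $u$ and $\varepsilon$ move in steps of $1/L$. Summing over $u$ and then over
$s\in I$ produces two bounded geometric series, and \eqref{large} follows.

\subsubsection{The upper bound for $D=3$: fifth step}
By \eqref{small} and \eqref{large},
\[
\Gamma_{12}\Gamma_{23}
=\sum_{s\in I_{12}}\sum_{t\in I_{23}}(n^sx_{1,s})(n^ty_{2,t})\,y_{1,s}x_{2,t}
\le Cn^{4/3}\omega^2 .
\]
Permuting the modes, the same bound holds for $\Gamma_{de}\Gamma_{ef}$ whenever
$d,e,f$ are distinct.

For each $d$, choose $\tau(d)\ne d$ maximizing $\Gamma_{d\,\tau(d)}$. A set with
three elements has no involution without fixed points. Hence there is a $d$ such
that $d$, $e=\tau(d)$ and $f=\tau(e)$ are distinct. One of $\Gamma_{de}$,
$\Gamma_{ef}$ is at most $Cn^{2/3}\omega$. By \eqref{uncrossed} and the choice of
$\tau$, one of $\beta_d(X,Y)$, $\beta_e(X,Y)$ is at most $Cn^{2/3}\omega$. This
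completes the proof of Theorem \ref{main}. \qed

\subsection{Proof of Corollary \ref{norms}}
Let $N$ be an invariant norm with dual norm $N^*$, so that
$\Omega(X,Y)\le N(X)N^*(Y)$. Let $\kappa_d$ be the maximum of $\beta_d(X,Y)$ for
$N(X)\le1$ and $N^*(Y)\le1$, attained at $(X_d,Y_d)$. The formula
\[
\varphi_d(\sigma^{(d)}(X))=\max_{N^*(Y)\le1}\beta_d(X,Y)
\]
defines a symmetric gauge function with
$N\le\varphi_d\circ\sigma^{(d)}\le\kappa_dN$. By \eqref{trivial},
$\kappa_d\le n^{(D-1)/2}$. For $D=3$, consider the block-wise diagonal tensors
$X=X_1\oplus X_2\oplus X_3$ and $Y=Y_1\oplus Y_2\oplus Y_3$. They satisfy
$\beta_d(X,Y)\ge\kappa_d$ for each $d$, and
$\Omega(X,Y)\le\sum_{i,j}\Omega(X_i,Y_j)\le9$. Hence
$\min_d\kappa_d\le9\Lambda_3(3n)$.

Conversely, let $Y\ne0$. By \eqref{trivial}, $N=\Omega(\cdot,Y)$ is an invariant
norm. Suppose that $N\le\varphi\circ\sigma^{(d)}\le KN$. Given $X$, let
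$X'_{(d)}$ have the singular values of $X_{(d)}$ and the singular vectors of
$Y_{(d)}$. Then
\[
\beta_d(X,Y)=\langle X',Y\rangle\le N(X')\le\varphi(\sigma^{(d)}(X))\le K\,\Omega(X,Y).
\]
Thus $K_D(n)\ge\Lambda_D(n)$. \qed

\subsection{Proof of Proposition \ref{iso}}
Put $\eta=(\log_2n)^{-1/2}$ and $\mu_d(k)=\sum_{i\le k}\sigma_i^{(d)}(X)^2$.
Choose $d$ and $k\in\{1,\ldots,n\}$ maximizing $\mu_d(k)k^{-\eta}$. We may assume
that $d=3$. Comparison with $k=n$ gives $\mu:=\mu_3(k)\ge n^{-\eta}$. For
$j=\lfloor4^{-1/\eta}k\rfloor$, maximality gives $\mu_1(j),\mu_2(j)\le\mu/4$.

Write $X$ and $Y$ in their respective higher order SVD bases, and let $S$ and $T$
retain their entries with $i_1>j$, $i_2>j$ and $i_3\le k$. Then
$\langle X,S\rangle\ge\mu/2$ and $\langle Y,T\rangle\ge\mu/2$. In modes $1$ and
$2$, the operator norms of $S$ and $T$ are at most
$(j+1)^{-1/2}\le2^{1/\eta}k^{-1/2}$, and so is $Q_1(S,T)$. Now \eqref{box} with
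$r_2=n$ and $r_3=k$ gives
\[
n^{-2\eta}/4\le112\sqrt n\;2^{1/\eta}\,\Omega(X,Y),
\]
which is the first assertion.

For the second one, take
\[
X=\sum_{i=2}^n\big(\eb_1\otimes\eb_i\otimes\eb_i+\eb_i\otimes\eb_1\otimes\eb_i
+\eb_i\otimes\eb_i\otimes\eb_1\big).
\]
In each mode, its singular values are $\sqrt{n-1},\sqrt2,\ldots,\sqrt2$. Let $Y$
be the diagonal tensor with these entries. Each of the three sums in $X$
contributes at most $\max_{|v|=1}\|Y\times_1v^t\|_*=\|Y\|_F$ to $\Omega(X,Y)$.
Since $\|X\|_F^2=3(n-1)$, the normalized pair has $\Omega\le\sqrt{3/(n-1)}$. \qed

\begin{thebibliography}{99}

\bibitem{CEMQ} J. Chizewer, S. Everett, D. Mithal and Y. Qiao,
\emph{Random tensor isomorphism under orthogonal and unitary actions},
arXiv:2603.27128 (2026).

\bibitem{CW} S. Chr\'etien and T. Wei,
\emph{Von Neumann's inequality for tensors}, arXiv:1502.01616 (2015).

\bibitem{DR} V. Danos and L. Regnier, \emph{The structure of multiplicatives},
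Arch. Math. Logic \textbf{28} (1989), 181--203.

\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle,
\emph{A multilinear singular value decomposition},
SIAM J. Matrix Anal. Appl. \textbf{21} (2000), 1253--1278.

\bibitem{Go} Y. Gordon,
\emph{Some inequalities for Gaussian processes and applications},
Israel J. Math. \textbf{50} (1985), 265--289.

\bibitem{HM} U. Haagerup and M. Musat,
\emph{On the best constants in noncommutative Khintchine-type inequalities},
J. Funct. Anal. \textbf{250} (2007), 588--624.

\bibitem{HP} U. Haagerup and G. Pisier,
\emph{Bounded linear operators between $C^*$-algebras},
Duke Math. J. \textbf{71} (1993), 889--925.

\bibitem{Ho} A. J. Hoffman,
\emph{On approximate solutions of systems of linear inequalities},
J. Res. Nat. Bur. Standards \textbf{49} (1952), 263--265.

\bibitem{Hu} S. Hu,
\emph{Relations of the nuclear norm of a tensor and its matrix flattenings},
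Linear Algebra Appl. \textbf{478} (2015), 188--199.

\bibitem{LNSU} Z. Li, Y. Nakatsukasa, T. Soma and A. Uschmajew,
\emph{On orthogonal tensors and best rank-one approximation ratio},
SIAM J. Matrix Anal. Appl. \textbf{39} (2018), 400--425.

\bibitem{LP} F. Lust-Piquard and G. Pisier,
\emph{Non commutative Khintchine and Paley inequalities},
Ark. Mat. \textbf{29} (1991), 241--260.

\bibitem{vN} J. von Neumann,
\emph{Some matrix-inequalities and metrization of matric-space},
Tomsk Univ. Rev. \textbf{1} (1937), 286--300.

\bibitem{WDFS} M. Wang, K. Dao Duc, J. Fischer and Y. S. Song,
\emph{Operator norm inequalities between tensor unfoldings on the partition lattice},
Linear Algebra Appl. \textbf{520} (2017), 44--66.

\end{thebibliography}

\end{document}
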